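\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\CF}{\mathcal F}
\newcommand{\CM}{\mathcal M}
\newcommand{\CN}{\mathcal N}
\newcommand{\Uad}{\mathcal U_{\rm ad}}
\newcommand{\e}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\qv}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Correlated noise and the data-rate bound]{Partially Observed Control of an Unstable Stochastic Heat Equation: Correlated Noise and the Failure of the Data-Rate Bound}
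\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An unstable stochastic heat equation on an interval, with distributed control, is observed in white noise through one arctangent sensor. The sensor reads a weighted average of state plus control and sees every Fourier mode. When the state and observation noises are independent, no control keeps the state bounded in probability once the positive Lyapunov exponents sum to more than $\pi^2/8$. We show that this data-rate bound fails when the observation noise also multiplies the state with any constant coefficient $\ga\ne0$. For every reaction rate, some moment of the state can be kept bounded, and the optimal quadratic cost on $[0,T]$ is $O(T^2)$. Whatever the number of unstable modes, the cost has order $T$ if the top eigenvalue is below $\pi^2/18-c_\ga$, and order $T^2$ if it is above $\pi^2/18+c_\ga$, where $c_\ga=2\pi|\ga|/3+\ga^2/2$. The order inside this window is left open.
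\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the long-run cost of controlling a distributed system from noisy partial observations. For diffusions, the foundations of the subject are in Fleming and Pardoux \cite{FP82} and Bensoussan \cite{Ben92}. Tang \cite{Tan98} proved a general maximum principle that allows the observation noise to drive the state. Cao, Qian, and Yin \cite{CQY25} took up this setting for stochastic partial differential equations; see also \cite{QYCZ26,WY26}. In these works the horizon is fixed, and correlation between the noises is a complication for the theory to accommodate.

The heat equation used for the computations in \cite[Section 6]{CQY25} combines three features. The sensor is an arctangent, and hence bounded. The control appears inside the sensor. Finally, the observation noise multiplies the state, with a small coefficient. We ask what the last feature does when a reaction term makes the equation unstable. \emph{Does a weak correlation change how much instability a bounded sensor can handle?}

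Without correlation, the data-rate theorems set a limit. An unstable linear system cannot be stabilized unless the channel from sensor to controller has capacity at least the sum of the unstable exponents; see Nair and Evans \cite{NE04}, Tatikonda and Mitter \cite{TM04}, and Matveev and Savkin \cite{MS07}. Sahai and Mitter \cite{SM06} showed that bounded moments require more than capacity. Recently, Li et al.\ \cite{Li26} proved an information-rate bound of this kind for general nonlinear observation laws and additive process noise. A signal bounded by $\pi/2$ in unit white noise carries at most $\pi^2/8$ nats per unit time, so this is the limit one expects for an arctangent sensor.

We prove that, for the model below, an arbitrarily weak multiplicative correlation removes the limit. Some moment can always be kept bounded, and the optimal quadratic cost never grows faster than $T^2$. A different obstruction remains, which depends on the top eigenvalue rather than on the sum. We locate it up to an error $O(|\ga|)$ as the coefficient $\ga$ tends to zero, and we show that $T^2$ is the exact order beyond it. In \cite{DPRZ19,RS17}, by contrast, multiplicative noise in the sensor or the actuator creates a limit. The effect also differs from stabilization by noise \cite{ACW83}, since the Lyapunov exponents here move by only $\ga^2/2$.

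Let $\Lambda$ be a bounded interval and $H=L^2(\Lambda)$. The state and the observation are
\begin{equation}\label{sys}
\begin{cases}
dx_t=(\Delta x_t+\kappa x_t+u_t)\,dt+\sigma\,dW_t+(\ga x_t+g)\,dB_t,\\
dY_t=h_t\,dt+dB_t,\qquad h_t=\arctan\qv{x_t+u_t,\phi},
\end{cases}
\end{equation}
with Dirichlet boundary conditions. Here $\kappa,\sigma,\ga$ are constants and $x_0,g,\phi\in H$. Compared with the example of \cite{CQY25}, we have added $\kappa x$, kept one sensor, and taken the multiplier of $x$ constant in space.

We use the formulation of \cite{CQY25}. On a filtered space $(\Omega,\CF,\{\CF_t\},\PP)$, let $W$ be a cylindrical Wiener process in $H$ and $Y$ an independent scalar Brownian motion. The set $\Uad$ consists of the $H$-valued $\CF^Y_t$-progressive processes with $\sup_{t\le T}\EE\|u_t\|^k<\infty$ for all $k$ and $T$. Substituting $dB=dY-h\,dt$ gives a state equation whose coefficients are locally Lipschitz and of linear growth. It has a unique continuous mild solution, with finite moments; see \cite{DZ14}. On each $\CF_t$, define $\QQ$ by the density
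\[
\rho_t=\exp\Big(\int_0^th_s\,dY_s-\frac12\int_0^th_s^2\,ds\Big).
\]
Under $\QQ$, the processes $W$ and $B$ are independent Wiener processes. The optimal cost is
\[
V(T)=\inf_{u\in\Uad}\frac12\,\EQ\Big[\int_0^T\big(\|x_t\|^2+\|u_t\|^2\big)dt+\|x_T\|^2\Big].
\]

The idea of the construction is as follows. The controller puts a large known profile $m\psi$ into the state, and the system multiplies it by $e^{\ga B_t-\ga^2t/2}$. Shortly afterwards the controller withdraws the same profile multiplied by $e^{\ga Y_t-\ga^2t/2}$. The noise cancels, and about $-\ga m\psi\int h\,dt$ remains. Thus the sensor signal enters the state without noise and with any desired gain, although the controller never learns it. This contracts all states in a chosen ball. Information is needed only to detect that the state has left the ball.

Several ingredients are borrowed. In linear filtering it is classical that correlated noise adds an output injection to the drift; here its gain becomes a control variable. The contraction combines a sliding mode \cite{Utk92} with a deadbeat observer gain. For saturated outputs without noise, see Kreisselmeier \cite{Kre96}. Adaptive scales and tests for escape come from quantized control \cite{BL00,KPRS18}, and our Lyapunov function has the form used in \cite{NE04}. The constant $\pi^2/9$ below is $8/9$ of the capacity. This ratio is the very-noisy limit of Berlekamp's zero-rate feedback exponent \cite{Ber64}, and our lower bound adapts his argument with three messages.

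Section \ref{sec:ass} states the assumptions and results. Section \ref{sec:reset} constructs the contraction, Section \ref{sec:test} adds the detection of escapes, and Section \ref{sec:low} proves the lower bounds. An example follows in Section \ref{sec:ex}.

\section{Notation and assumptions}\label{sec:ass}
The operator $A=\Delta+\kappa$ has orthonormal eigenfunctions $e_k$ and simple eigenvalues $a_k=\kappa-\pi^2k^2/|\Lambda|^2$. Put
\[
a=a_1,\qquad \bar h=\frac\pi2,\qquad \bar\ga=|\ga|\bar h,\qquad b=a+\bar\ga,\qquad \Gamma=\frac49\bar h^2=\frac{\pi^2}9 .
\]
We set $\sgn0=1$. The letters $K$ and $c$ denote positive constants whose values may change between lines. They never depend on the horizon $T$.

\begin{ass}\label{ass}
The following conditions hold.
\begin{itemize}
\item[(H1)] $a>0$, $\sigma>0$, and $\ga\neq0$.
\item[(H2)] $\qv{\phi,e_k}\ne0$ for every $k$.
\end{itemize}
\end{ass}

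Assumption \ref{ass} is in force throughout. After rescaling $x,u,\sigma,g$ and choosing the sign of $e_1$, we may suppose that $\|\phi\|=1$ and $\qv{\phi,e_1}>0$. For integers $n\ge0$, define
\[
\CM_n=\sup_{n\le t<n+1}\big(\|x_t\|+\|u_t\|\big),\qquad
\CN_n=\int_n^{n+1}\big(\|x_t\|+\|u_t\|\big)dt .
\]
Upper bounds will be proved for $\CM_n$, and lower bounds for the smaller quantity $\CN_n$.

\subsection{Main results}
The first theorem places no upper limit on $\kappa$.

\begin{thm}[Finite horizon]\label{thm:fin}
Let $p>0$. There is $K$ such that, for every integer $T\ge1$, some $u\in\Uad$ satisfies $\EQ\CM_n^p\le KT^{p/2}$ for $0\le n\le T$.
\end{thm}

\begin{thm}[Moment bounds]\label{thm:mom}
Let $p>0$.
\begin{itemize}
\item[(i)] There is $u\in\Uad$ with $\sup_n\EQ\CM_n^p<\infty$, provided that
\begin{equation}\label{suff}
a+\frac{p-1}2\ga^2+\frac{2\pi}3|\ga|<\frac{\pi^2}{9p}.
\end{equation}
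\item[(ii)] There are $c,T_0>0$ with $\sum_{n<T}\EQ\CN_n^p\ge cT^{1+p/2}$ for all $u\in\Uad$ and all integers $T\ge T_0$, provided that
\begin{equation}\label{nec}
a-\frac12\ga^2-\frac{2\pi}3|\ga|>\frac{\pi^2}{9p}.
\end{equation}
\end{itemize}
\end{thm}

Let $p^*$ be the supremum of those $p$ for which some control gives $\sup_n\EQ\CM_n^p<\infty$.

\begin{cor}\label{cor}
Put $c_\ga=2\pi|\ga|/3+\ga^2/2$. As $T\to\infty$, one always has $V(T)=O(T^2)$, and
\[
V(T)\asymp T\quad\text{if }a<\frac{\pi^2}{18}-c_\ga,\qquad
V(T)\asymp T^2\quad\text{if }a>\frac{\pi^2}{18}+c_\ga .
\]
Moreover, $p^*>0$ always, and $p^*=\pi^2/(9\kappa)+O(\kappa^{-2})$ as $\kappa\to\infty$ with the other data fixed.
\end{cor}

For comparison, we record the classical data-rate obstruction in this model. It is not new.

\begin{prop}[Independent noises]\label{prop}
In the state equation only, replace $B$ by a Brownian motion $B'$ independent of $(W,Y)$ under $\PP$. If $\sum_k(a_k-\ga^2/2)^+>\pi^2/8$, then for some $\e>0$,
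\[
\lim_{t\to\infty}\sup_{u\in\Uad}\QQ\big(\|x_t\|\le e^{\e t}\big)=0 .
\]
In particular, no moment can be kept bounded, and $V(T)$ grows at least exponentially.
\end{prop}

\section{Contraction through the correlated noise}\label{sec:reset}

\subsection{A pathwise form of the system}
The controls are built on consecutive blocks of fixed length. Within a block, we measure time and the increments of $W$ and $Y$ from its left endpoint. Thus $x_0$ and $\CF_0$ refer to that endpoint, and $\EQ_0=\EQ[\,\cdot\,|\CF_0]$. Put
\[
G_t=e^{\ga Y_t-\ga^2t/2},\qquad \vartheta_t=\exp\Big(-\ga\int_0^th_s\,ds\Big),\qquad u_t=G_tw_t .
\]
The controller knows $G$ and chooses $w$. With the actual sensor signal $h$, let $f$ solve $\dot f=(A-\ga h)f+w$ with $f_0=x_0$. That is,
\begin{equation}\label{f}
f_t=\vartheta_te^{tA}x_0+\int_0^t\frac{\vartheta_t}{\vartheta_s}e^{(t-s)A}w_s\,ds,
\qquad\text{where}\quad
\Big\|\frac{\vartheta_t}{\vartheta_s}e^{(t-s)A}\Big\|\le e^{b(t-s)} .
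\end{equation}
Write $y_t=\qv{f_t+w_t,\phi}$.

\begin{lem}\label{lem:Z}
Fix the block length. There are a function $Z\ge1$ of the increments of $(W,Y)$ on the block, and a function $\bar Z\ge1$ of the increments of $Y$ alone, such that on the block
\begin{equation}\label{sat}
\|x_t/G_t-f_t\|\le Z,\qquad\qquad
|h_t-\bar h\sgn y_t|\le Z/|y_t|\quad\text{if }|y_t|\ge Z .
\end{equation}
Every $\EQ_0$-moment of $Z$, $\bar Z$, and $\sup G$ is bounded by a constant, and
\[
\QQ(Z>s\bar Z\,|\,\CF_0)\le Ke^{-s^2},\qquad s\ge1.
\]
The constants do not depend on $x_0$ or on the control.
\end{lem}

\begin{proof}
By It\^o's formula, $d_t=x_t/G_t-f_t$ satisfies
\[
d_t=N_t^W+N_t^Y-\int_0^te^{(t-s)A}\big[\ga h_sd_s+G_s^{-1}(h_s+\ga)g\big]ds,
\]
where $N^W_t=\sigma\int_0^te^{(t-s)A}G_s^{-1}dW_s$ and $N^Y_t=\int_0^te^{(t-s)A}G_s^{-1}g\,dY_s$. Gronwall's inequality gives
\[
\|d_t\|+G_t^{-1}\le Z:=K\big(\sup G^{-1}+\sup\|N^Y\|+\sup\|N^W\|\big).
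\]
We have $h_t=\arctan\big(G_t(y_t+\qv{d_t,\phi})\big)$. If $|y_t|=\theta Z$ with $\theta\ge1$, the argument has the sign of $y_t$ and modulus at least $\theta$. Since $\bar h-\arctan\theta\le1/\theta$, we obtain \eqref{sat}.

Under $\PP$, the suprema of $G$, $G^{-1}$, and $\|N^Y\|$ have all moments. Given $Y$, the process $N^W$ is centered Gaussian, with
\[
\EE\big[\|N^W_t-N^W_s\|^2\,\big|\,Y\big]\le K(\sup G^{-1})^2|t-s|^{1/2}.
\]
By Kolmogorov's criterion and Gaussian concentration, $\sup\|N^W\|/\sup G^{-1}$ has a Gaussian tail. Hence $\PP(Z>s\bar Z)\le Ke^{-2s^2}$ for $\bar Z=K'(\sup G^{-1}+\sup\|N^Y\|)$ with $K'$ large. Finally, $|h|\le\bar h$ and the Cauchy--Schwarz inequality give $\EQ_0|F|\le K(\EE F^2)^{1/2}$ for every function $F$ of the increments on the block.
\end{proof}

\subsection{The reset}
The next lemma contracts a whole ball by means of a deterministic $w$. It matters later that $K_\omega$ does not depend on $n$.

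\begin{lem}\label{lem:reset}
For every $\omega>0$ there is $K_\omega$ with the following property. For each integer $n\ge1$ there are a bounded measurable $\bar w:[0,n]\to H$ and a constant $K_{\omega,n}$ such that, if $R>0$ and $w_t=R\bar w_{t-t_1}$ on a subinterval $[t_1,t_1+n)$ of a block, then
\begin{align}
\|f_{t_1+n}\|&\le e^{bn}\big(\|f_{t_1}\|+K_\omega R\big)&&\text{always},\label{ra}\\
\|f_{t_1+n}\|&\le K_\omega e^{-\omega n}R+K_{\omega,n}Z&&\text{if }\|f_{t_1}\|\le R.\label{rb}
\end{align}
\end{lem}

\begin{proof}
The proof is pathwise and uses only the equation for $f$, the bound $|h|\le\bar h$, and the second part of \eqref{sat}. We may therefore take $t_1=0$ and, after dividing $f,w,Z$ by $R$, also $R=1$.

\emph{Step 1: the gain.} Choose $N$ with $a_{N+1}<-\omega-\bar\ga$, and let $H_N=\operatorname{span}(e_1,\dots,e_N)$. For $\psi\in H_N$, put $\Pi x=x-\qv{x,\phi}\psi$. On $H_N$, the operator $e^A$ is invertible and has distinct eigenvalues. By (H2) it is observable through $\phi$. Pole placement gives a $\psi$ for which $e^A\Pi$ is nilpotent on $H_N$. Then $\Pi$ is singular on $H_N$, so $\qv{\psi,\phi}=1$. On $H/H_N$, the operator $e^A\Pi$ acts as $e^A$. Its spectral radius on $H$ is thus $e^{a_{N+1}}$, and
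\begin{equation}\label{pow}
\|(e^A\Pi)^j\|\le K_0e^{-(\omega+\bar\ga)j},\qquad j\ge0,
\end{equation}
for some $K_0\ge1$.

\emph{Step 2: the control.} Put $c_0=\qv{A\psi,\phi}-1$. For small $\delta>0$, define a continuous function $m$ of period one as follows. On the \emph{plateau} $[\delta^2,\delta-\delta^2]$, let $\ga m_t=3K_0\delta^{-1}e^{c_0t}$. Let $m$ vanish at $0$ and on $[\delta,1]$, and let it be affine on the two remaining intervals. Then $\ga m\ge0$. Its integral over the plateau tends to $3K_0$ as $\delta\to0$, and its integral over the rest of the period is $O(\delta)$. Set
\[
\bar w=\dot m\,\psi-mA\psi,\qquad \zeta=f-m\psi .
\]
Then $\zeta=f$ at integer times, and
\begin{equation}\label{zeta}
\dot\zeta=(A-\ga h)\zeta-\ga mh\,\psi,\qquad y=\qv{\zeta,\phi}+\dot m-c_0m .
\end{equation}
In particular, $y=\qv{\zeta,\phi}$ on the plateau. For small $\delta$ we have $\int_0^1\ga m\,dt\le4K_0$. Variation of constants and $b>0$ now give \eqref{ra}.

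\emph{Step 3: one period.} Suppose that $\|\zeta_0\|\le2K_0$. Put $z=\qv{\zeta_0,\phi}$ and $r_t=\int_0^t\ga m_sh_s\,ds$. Below, $o(1)$ refers to $\delta\to0$ and is uniform in $\zeta_0$ and $h$. As $t\to0$, we have $e^{tA}\phi\to\phi$, $e^{tA}\psi\to\psi$, and $\vartheta_t\to1$. Since $\int_0^1|\ga mh|\,dt$ is bounded, \eqref{zeta} yields
\begin{equation}\label{one}
\sup_{t\le\delta}\big|\qv{\zeta_t,\phi}-(z-r_t)\big|\le\eta,\qquad
\zeta_1=\vartheta_1e^A(\zeta_0-r_\delta\psi)+o(1),
\end{equation}
for a deterministic $\eta=\eta(\delta)>0$ that tends to zero.

Assume that $2Z\le\eta$. At a time on the plateau with $|z-r_t|\ge2\eta$, the number $y_t$ has the sign of $z-r_t$, and $|y_t|\ge2Z$. By \eqref{sat}, $h_t$ has the same sign and $|h_t|\ge\bar h-1/2>1$. So $|z-r_t|$ decreases at rate at least $\ga m_t$ while it exceeds $2\eta$. At the start of the plateau it is at most $2K_0+O(\delta)$. For small $\delta$ it is therefore at most $2\eta$ at the end. Hence $r_\delta=z+o(1)$, and \eqref{one} becomes
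\[
\zeta_1=\vartheta_1e^A\Pi\zeta_0+o(1).
\]

\emph{Step 4: iteration.} Let $\|f_0\|\le1$ and $2Z\le\eta$. If $\delta$ is small in terms of $\omega$ and $n$, then induction and \eqref{pow} give
\[
\zeta_j=\vartheta_j(e^A\Pi)^jf_0+o(1),\qquad \|\zeta_j\|\le2K_0e^{-\omega j},\qquad j\le n.
\]
Fix such a $\delta$. This proves \eqref{rb} when $2Z\le\eta$. When $2Z>\eta$, it follows from \eqref{ra}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fin}}
Since $|h|\le\bar h$, there is $K_p$ with $\EQ_0G_t^p\le e^{K_pt}$ for all $t$. Fix $\omega>K_p/p$. Then fix $n$ so large that $\theta=K_\omega e^{-\omega n}$ satisfies $(2\theta)^pe^{K_pn}\le1/2$.

Use blocks of length $n$. Let $G^{(j)},Z_j,\bar Z_j$ be the variables $G_n,Z,\bar Z$ of block $j$. For a parameter $s\ge1$, apply $w=R_j\bar w$ on block $j$, where
\[
R_0=1+\|x_0\|,\qquad R_{j+1}=G^{(j)}\big(\theta R_j+(K_{\omega,n}+1)s\bar Z_j\big).
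\]
Each $R_j$ is $\CF^Y_{jn}$-measurable and has all moments, so the control is admissible. The constants below do not depend on $s$. From $\EQ R_{j+1}^p\le\frac12\EQ R_j^p+Ks^p$ we get $\sup_j\EQ R_j^p\le Ks^p$.

Let $D$ be the event that $Z_j\le s\bar Z_j$ for all $j\le T$. Lemma \ref{lem:Z} gives $\QQ(D^c)\le KTe^{-s^2}$. On $D$, induction with \eqref{sat} and \eqref{rb} shows that $\|x_{jn}\|\le R_j$ for $j\le T$. On all of $\Omega$, \eqref{ra} shows that $X_j=\|x_{jn}\|+R_j$ obeys
\[
X_{j+1}\le KG^{(j)}(X_j+Z_j+s\bar Z_j),
\]
so $\EQ X_j^{2p}\le K^{j+1}s^{2p}$. Consequently,
\[
\EQ X_j^p\le Ks^p+s^p\big(K^{T+2}Te^{-s^2}\big)^{1/2},\qquad j\le T .
\]
Taking $s^2$ to be a large multiple of $T$ gives $\EQ X_j^p\le KT^{p/2}$. Inside block $j$, \eqref{f} and \eqref{sat} give $\|x_t\|+\|u_t\|\le K(X_j+Z_j)\sup G$. The theorem follows. \qed

\section{Detection of escapes}\label{sec:test}
On an infinite horizon, the radius of the reset must respond to the observations. We assume \eqref{suff} in this section.

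\subsection{A test with three hypotheses}
A state far outside the current range saturates the sensor at $\pm\bar h$. For a state inside the range, the controller can force either sign. It uses the sign opposite to the one that the observations favor.

A \emph{round} is a time interval of length $\ell$. Measuring time, $Y$, and $G$ from its left endpoint, put $v_t=-\sgn Y_t$ and
\[
\varrho^0=\exp\Big(\bar h\int_0^\ell v\,dY-\frac{\bar h^2\ell}2\Big),\qquad
\varrho^\pm=\exp\Big(\pm\bar hY_\ell-\frac{\bar h^2\ell}2\Big),\qquad
\Xi=\frac{\max(\varrho^+,\varrho^-)}{\varrho^0}.
\]
Consider a block made of consecutive rounds of total length $\tau$, followed by $n$ further units of time. Let $\Xi_i$ be the ratio of round $i$, and define $v$ round by round. With $G$ measured from the start of the block, set
\[
U=(e^{b\tau}G_{\tau+n})^p\prod_i\Xi_i^{2/3},\qquad
U'=(e^{b\tau}G_{\tau+n})^p\prod_i\Xi_i^{-1/3}.
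\]

\begin{lem}\label{lem:test}
There are an integer $\ell$ and constants $\nu,K_1>0$ and $\eta_0\in(0,1)$ such that the following hold for every control and all $\tau,n$.
\begin{itemize}
\item[(a)] $\EQ_0U$ and $\EQ_0U'$ are at most $e^{K_1(\tau+n)}$.
\item[(b)] If $D$ is the event that $|h_t-\bar hv_t|\le\eta_0$ on $[0,\tau)$, then $\EQ_0[U1_D]\le e^{-\nu\tau+K_1n}$.
\item[(c)] Let $I$ be a set of rounds of total length at least $\tau-\tau'$, and let $s_i=\pm1$ for $i\in I$. Suppose that $I$ and the $s_i$ are $\CF_0$-measurable. If $D'$ is the event that $|h_t-\bar hs_i|\le\eta_0$ on each round $i\in I$, then
\[
\EQ_0[U'1_{D'}]\le e^{-\nu(\tau-\tau')+K_1(\tau'+n)}.
\]
\end{itemize}
\end{lem}

\begin{proof}
One round contributes the factor $F=(e^{b\ell}G_\ell)^p\Xi^{2/3}$ to $U$, and $F'=F/\Xi$ to $U'$. Note that $\varrho^\pm F'\le\varrho^0F$. Let $\lambda$ be the local time of $Y$ at zero. Tanaka's formula gives $\int_0^\ell v\,dY=\lambda_\ell-|Y_\ell|$, and therefore
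\[
\varrho^0F=(e^{b\ell}G_\ell)^p\exp\Big(\frac{\bar h}3\big(|Y_\ell|+\lambda_\ell\big)-\frac{\bar h^2\ell}2\Big).
\]
By the theorems of L\'evy and Pitman \cite{Pit75}, $|Y_\ell|+\lambda_\ell$ has under $\PP$ the law of the modulus of a three-dimensional Brownian motion at time $\ell$. Its density gives $\EE e^{\theta(|Y_\ell|+\lambda_\ell)}\le2(1+\theta^2\ell)e^{\theta^2\ell/2}$. Take $\theta=\bar h/3+p|\ga|$ to absorb $e^{p\ga Y_\ell}$. Then
\begin{align*}
\limsup_{\ell\to\infty}\frac1\ell\log\EE[\varrho^0F]
&\le pb-\frac{p\ga^2}2-\frac{\bar h^2}2+\frac{\theta^2}2\\
&=p\Big(a+\frac{p-1}2\ga^2+\frac43\bar\ga\Big)-\Gamma<0 .
\end{align*}
Fix $\ell$ and $\nu$ with $\EE[\varrho^0F]<e^{-\nu\ell}$.

Suppose that two adapted drifts are bounded by $\bar h$ and differ by at most $\eta_0$. By Gronwall's inequality, their stochastic exponentials over a round differ by at most $K\eta_0$ in conditional $L^2(\PP)$. Thus, for small $\eta_0$, the conditional mean of $F$ is at most $e^{-\nu\ell}$ under any such drift within $\eta_0$ of $\bar hv$. The same holds for $F'$ under any such drift that stays within $\eta_0$ of $\bar h$, or of $-\bar h$.

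For a suitable $K_1$ and any drift bounded by $\bar h$, both conditional means are at most $e^{K_1\ell}$, and that of $(G_{\tau+n}/G_\tau)^p$ is at most $e^{K_1n}$. Successive conditioning proves (a). For (b) and (c), replace $h_t$ by its target value whenever the required inequality fails. This leaves the density unchanged on $D$, respectively $D'$. Now drop the indicator and condition successively.
\end{proof}

\subsection{The sensor signal of a distant state}
With several unstable modes, the sign produced by a distant state may change. It does so in few rounds.

\begin{lem}\label{lem:sign}
Let $\e\in(0,1)$ and $\alpha>0$. There is $c_1>0$ such that the following holds for all large $\tau$. If $x\in H$ and $S=\|e^{\tau A}x\|>e^{-\alpha\tau}\|x\|$, then
\[
|\qv{e^{tA}x,\phi}|\ge c_1e^{-a\tau}S
\]
throughout a set of rounds of total length at least $(1-2\e)\tau$.
\end{lem}

\begin{proof}
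Choose $N$ with $\e a_{N+1}\le-(\alpha+a+1)$. For $t\in[\e\tau,\tau]$, the modes of $e^{tA}x$ beyond $N$ have total norm at most $e^{-(a+1)\tau}S$. Taking $t=\tau$, we find $k\le N$ with $|\qv{x,e_k}|e^{a_k\tau}\ge S/(2\sqrt N)$. By (H2), the largest of the terms
\[
\qv{x,e_j}\qv{\phi,e_j}e^{a_jt},\qquad j\le N,
\]
has modulus at least $ce^{-a\tau}S$ for every $t\in[0,\tau]$.

For two nonzero terms $i\ne j$, the ratio of their moduli lies in $[1/(2N),2N]$ only on a time interval of length $2\log(2N)/|a_i-a_j|$. Outside these intervals, the largest modulus is at least twice the sum of the others. The asserted bound then holds for $t\ge\e\tau$ and large $\tau$. The exceptional intervals meet a number of rounds that is bounded independently of $x$ and $\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mom}(i)}
Put $q=3p/2$. For $L\ge1$, let
\[
\Psi(x,L)=L^p+\|x\|^qL^{p-q},
\]
so that $\Psi\ge\max(L,\|x\|)^p$. Take the constants of Lemma \ref{lem:test}, and choose $\e\in(0,1/2)$ with $\e(2\nu+3K_1+qb)\le\nu/2$. Set
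\[
\mu=b+2,\qquad K_2=\frac{2K_1+1}q,\qquad K_3=K_2+\mu+b+1,\qquad \omega=\frac{K_2+K_3}\e .
\]
Let $\tau$ be a large multiple of $\ell$, and let $n=\lceil\e\tau\rceil\le\tau$. In this proof, $C$ denotes constants independent of $\tau$, while $K$ may depend on $\tau$.

\emph{Step 1: the control.} A block has length $\tau+n$ and starts with a scale $L\ge1$ known to the controller. The first block has $L=1$. Put $S_0=Le^{K_3\tau}$ and $R=2e^{\bar\ga\tau}S_0$. With $\bar w$ from Lemma \ref{lem:reset}, apply
\[
w_t=Le^{K_2\tau+\mu t}v_t\,\phi\quad\text{on }[0,\tau),\qquad
w_t=R\bar w_{t-\tau}\quad\text{on }[\tau,\tau+n).
\]
The next block starts from the state $x^+=x_{\tau+n}$ with the scale
\[
L^+=\max(1,L'),\qquad L'=Le^{b\tau}G_{\tau+n}\prod_i\Xi_i^{1/q}.
\]
The scales depend only on past observations and have all moments, so the control is admissible. By \eqref{f},
\begin{equation}\label{resp}
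\|f_t-\vartheta_te^{tA}x_0\|\le\tfrac12Le^{K_2\tau+\mu t},\qquad t\le\tau .
\end{equation}
Writing $\Psi=\Psi(x_0,L)$, we shall prove that
\begin{equation}\label{drift}
\EQ_0\Psi(x^+,L^+)\le C\big(e^{-\nu\tau/2}+e^{-\tau}\big)\Psi+K .
\end{equation}

\emph{Step 2: the term $(L^+)^p$.} We have $(L^+)^p\le1+L^pU$. Suppose first that $\|x_0\|\le Le^{K_2\tau}/4$. Then \eqref{resp} gives $v_ty_t\ge L/4$ on $[0,\tau)$. By \eqref{sat}, either $D$ occurs or $L\le4Z/\eta_0$. Lemma \ref{lem:test}(b) gives
\[
\EQ_0[L^pU]\le e^{-\nu\tau+K_1n}L^p+K\,\EQ_0[Z^pU]\le Ce^{-\nu\tau/2}\Psi+K .
\]
If instead $\|x_0\|>Le^{K_2\tau}/4$, then $L^p\le4^qe^{-qK_2\tau}\Psi$. Lemma \ref{lem:test}(a) then gives $\EQ_0[L^pU]\le Ce^{-\tau}\Psi$.

\emph{Step 3: the term $\|x^+\|^q(L^+)^{p-q}$.} Suppose that $\|f_{\tau+n}\|\le e^{b\tau}X+KZ$ for a random variable $X\ge0$. Then \eqref{sat} and $(p-q)/q=-1/3$ give
\[
\|x^+\|^q(L^+)^{p-q}\le2^qX^qL^{p-q}U'+K(G_{\tau+n}Z)^q .
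\]
The last term has bounded conditional mean. It remains to find $X$ for which $\EQ_0[X^qL^{p-q}U']$ is small. Put $S=\|e^{\tau A}x_0\|$. By \eqref{resp}, $\|f_\tau\|\le e^{\bar\ga\tau}(S+S_0)$. When $S>S_0$, \eqref{ra} therefore gives
\begin{equation}\label{far}
e^{-b\tau}\|f_{\tau+n}\|\le Ce^{bn-a\tau}S\le Ce^{bn}\|x_0\| .
\end{equation}
There are three cases.

\emph{Case 1: $S\le S_0$.} Here $\|f_\tau\|\le R$. By \eqref{rb} and the choice of $\omega$, we may take $X=Ce^{-K_2\tau}L$. Lemma \ref{lem:test}(a) gives $\EQ_0[X^qL^{p-q}U']\le Ce^{-\tau}\Psi$.

\emph{Case 2: $S_0<S\le e^{-(K_2+b)\tau}\|x_0\|$.} By \eqref{far}, we may take $X=Ce^{-K_2\tau}\|x_0\|$. The same bound follows.

\emph{Case 3: $S>S_0$ and $S>e^{-(K_2+b)\tau}\|x_0\|$.} Apply Lemma \ref{lem:sign} to $x_0$ with $\alpha=K_2+b$. Let $I$ be the set of rounds on which its bound holds, and let $s_i$ be the constant sign of $\qv{e^{tA}x_0,\phi}$ on round $i\in I$. On these rounds,
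\[
s_i\vartheta_t\qv{e^{tA}x_0,\phi}\ge c_1e^{-b\tau}S,\qquad
\big|y_t-\vartheta_t\qv{e^{tA}x_0,\phi}\big|\le\tfrac32e^{-(b+1)\tau}S_0,
\]
where the second bound comes from \eqref{resp}. For large $\tau$ we get $s_iy_t\ge\frac12c_1e^{-b\tau}S$. By \eqref{sat}, either $D'$ occurs or $S\le KZ$. In view of \eqref{far}, we may take $X=Ce^{bn}\|x_0\|1_{D'}$. Lemma \ref{lem:test}(c) with $\tau'=2\e\tau$ gives
\[
\EQ_0[X^qL^{p-q}U']\le Ce^{qbn-\nu(1-2\e)\tau+K_1(2\e\tau+n)}\Psi\le Ce^{-\nu\tau/2}\Psi .
\]
This proves \eqref{drift}.

\emph{Step 4: conclusion.} Fix $\tau$ so large that the coefficient of $\Psi$ in \eqref{drift} is at most $1/2$. Then $\EQ\Psi$ is bounded along the left endpoints of the blocks. Inside a block, \eqref{f} and \eqref{sat} give $\|x_t\|+\|u_t\|\le K(\|x_0\|+L+Z)\sup G$. Hence $\sup_j\EQ\CM_j^p<\infty$. \qed

\section{Lower bounds}\label{sec:low}

\subsection{Proof of Theorem \ref{thm:mom}(ii)}
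We push the state out of range with $W$, and then make the observations ambiguous between the pushed and the unpushed state.

By \eqref{nec}, there is $\delta>0$ such that
\[
b_0:=a-\frac{\ga^2}2-\frac43\bar\ga-\delta>\theta:=\frac{\Gamma+2\delta}p .
\]
Fix $u\in\Uad$; no constant below depends on $u$. Put
\[
J=\sum_{n<T}\EQ\CN_n^p,\qquad M=(1+J/T)^{1/p},\qquad n_0=3\lfloor T/6\rfloor .
\]
Averaging over the integers $t_0\in[0,T-n_0]$, we find one with
\begin{equation}\label{avg}
\sum_{n<n_0}e^{-\delta n}\,\EQ\CN_{t_0+n}^p\le KM^p .
\end{equation}
From now on, time and increments are measured from $t_0$, and $\CN_n$ means $\CN_{t_0+n}$.

\emph{Step 1: two perturbed states.} A constant $K_6$ will be fixed below. Let $x^\pm,h^\pm,\rho^\pm,\CN^\pm$ be obtained by replacing $W_t$ with $W_t\pm\sigma^{-1}K_6M(t\wedge1)e_1$ for $t\ge0$. The path $Y$, and hence $u$, is unchanged. Write $\beta=\qv{W,e_1}$. The Cameron--Martin formula gives
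\begin{equation}\label{cm}
J\ge\EQ\CN_{n_0-1}^p
=\EE\Big[\rho^\pm_{n_0}\,(\CN^\pm_{n_0-1})^p\exp\Big(\mp\frac{K_6M}\sigma\beta_1-\frac{K_6^2M^2}{2\sigma^2}\Big)\Big].
\end{equation}
Put $\Phi_t^\pm=G_t\exp(at-\ga\int_0^th_s^\pm\,ds)$. Subtracting the state equations yields
\begin{equation}\label{diff}
\frac{x^\pm_t-x_t}{\Phi_t^\pm}=\pm K_6M\Big(\int_0^{t\wedge1}\frac{ds}{\Phi_s^\pm}\Big)e_1
-\int_0^te^{(t-s)(A-a)}(\ga x_s+g)\frac{h^\pm_s-h_s}{\Phi^\pm_s}\,ds .
\end{equation}

\emph{Step 2: a test measure.} Let $j=\sgn\int_0^{2n_0/3}h_t\,dt$. Define
\[
\tilde h_t=h_t/3\quad\text{for }t\le2n_0/3,\qquad \tilde h_t=j\bar h/3\quad\text{for }2n_0/3<t\le n_0 .
\]
The quantity $\frac12(h-\tilde h)^2$ is at most $\Gamma/2$ on the first interval and at most $2\Gamma$ on the second. By the choice of $j$, the mean of $\frac12(j\bar h-\tilde h)^2$ over the first interval is at most $5\Gamma/4$. On the second interval it equals $\Gamma/2$. Hence
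\begin{equation}\label{kl}
\frac12\int_0^t(h-\tilde h)^2ds\le\Gamma t\quad(t\le n_0),\qquad
\frac12\int_0^{n_0}(j\bar h-\tilde h)^2ds\le\Gamma n_0 .
\end{equation}

Let $\tilde\rho$ be the density obtained from $\rho$ by using the drift $\tilde h$ after $t_0$, and let $\tilde\QQ$ be the corresponding measure. Under $\tilde\QQ$, both $\beta$ and $\tilde B=Y-\int\tilde h\,ds$ are Brownian motions. Moreover,
\begin{equation}\label{lr}
\log\frac{\rho_t}{\tilde\rho_t}=\int_0^t(h-\tilde h)\,d\tilde B-\frac12\int_0^t(h-\tilde h)^2ds,
\end{equation}
and the same identity holds for $(\rho^\pm,h^\pm)$.

\emph{Step 3: a good event.} Let $D_1$ be the event that the martingales
\[
\beta,\qquad \ga\tilde B,\qquad \int(h-\tilde h)\,d\tilde B,\qquad \int(h^\pm-\tilde h)\,d\tilde B
\]
all have modulus at most $K_4+\delta t$ on $[0,n_0]$. Their quadratic variations grow at bounded rates. The exponential martingale inequality thus gives a $K_4$, independent of $K_6$, with $\tilde\QQ(D_1)\ge3/4$. By \eqref{kl}, \eqref{lr}, and Markov's inequality,
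\[
\tilde\QQ\big(D_1\cap\{\CN_n>K_5Me^{\theta n}\}\big)\le
e^{K_4+(\Gamma+\delta)(n+1)}\,\frac{\EQ\CN_n^p}{(K_5M)^pe^{(\Gamma+2\delta)n}} .
\]
By \eqref{avg}, the sum over $n<n_0$ is at most $1/4$ for a large $K_5$, again independent of $K_6$. So the event
\[
D_2=D_1\cap\{\CN_n\le K_5Me^{\theta n}\text{ for all }n<n_0\}
\]
has $\tilde\QQ(D_2)\ge1/2$.

\emph{Step 4: escape.} On $D_2$ we have $\Phi^\pm_t\ge e^{-K_4+b_0t}$ on $[0,n_0]$, because $|\tilde h|\le\bar h/3$. Also, $\Phi^\pm\le K$ on $[0,1]$. Since $b_0>\theta$, the last integral in \eqref{diff} has norm at most $KM$. These constants do not depend on $K_6$. We can therefore fix $K_6$ so that, on $D_2$,
\begin{equation}\label{esc}
\pm\qv{x_t^\pm-x_t,\phi}\ge Me^{b_0t},\qquad 1\le t\le n_0 .
\end{equation}

For $S>0$ and real $z$, one has $\bar h-\arctan(S+z)\le2\pi(1+|z|)/S$. (Treat $|z|\le S/2$ and $|z|>S/2$ separately.) Apply this with $z=\pm\qv{x_t+u_t,\phi}$ and \eqref{esc}. On $D_2$ it gives
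\[
\int_0^{n_0}|h_t^\pm\mp\bar h|\,dt\le\pi+2\pi\sum_{1\le n<n_0}\frac{1+\CN_n}{Me^{b_0n}}\le K .
\]
Use $j$ also to denote the corresponding superscript. The last bound, \eqref{kl}, and \eqref{lr} show that
\[
\rho^j_{n_0}/\tilde\rho_{n_0}\ge ce^{-(\Gamma+\delta)n_0}\qquad\text{on }D_2.
\]
For large $T$, \eqref{esc} also gives $\CN^j_{n_0-1}\ge Me^{b_0(n_0-1)}-\CN_{n_0-1}\ge ce^{b_0n_0}$ on $D_2$.

Add \eqref{cm} for the two signs, and keep only the term $j$ on $D_2$. Since $pb_0>\Gamma+2\delta$, we obtain
\[
TM^p\ge J\ge c\exp(\delta n_0-KM^2).
\]
For large $T$ this forces $M^2\ge cT$. Hence $J=T(M^p-1)\ge cT^{1+p/2}$. \qed

\subsection{Proof of Corollary \ref{cor}}
Take $p=2$. The upper bounds on $V$ follow from Theorems \ref{thm:fin} and \ref{thm:mom}(i). The cost of any control is at least $\frac14\sum_{n<\lfloor T\rfloor}\EQ\CN_n^2$, so Theorem \ref{thm:mom}(ii) gives the quadratic lower bound.

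For the linear lower bound, apply It\^o's formula to $\sin(\pi t)\qv{x_t,e_1}$ on $[n,n+1]$ under $\QQ$. The boundary terms vanish, and the drift term has modulus at most $K\CN_n$. The martingale term has variance at least $\sigma^2/2$, since $W$ and $B$ are independent. Thus $\EQ\CN_n^2\ge c$.

Finally, Theorem \ref{thm:mom} gives
\[
\min\Big\{1,\frac{\Gamma}{a+2\pi|\ga|/3}\Big\}\le p^*\le\frac\Gamma{a-c_\ga},
\]
where the upper bound holds for $a>c_\ga$. Since $a=\kappa-\pi^2/|\Lambda|^2$, the claims about $p^*$ follow. \qed

\subsection{Proof of Proposition \ref{prop}}
Let $N$ be the number of positive terms in the sum, and let $\Sigma$ be its value. Under $\PP$ and given $(Y,B')$, the first $N$ coordinates of $x_t$ are independent Gaussian variables. Their variances are
\[
s_k(t)^2=\sigma^2\int_0^t\exp\big((2a_k-\ga^2)(t-r)+2\ga(B'_t-B'_r)\big)\,dr .
\]
The event $D_t=\{\prod_{k\le N}s_k(t)\ge e^{(\Sigma-\e)t}\}$ depends only on $B'$, which is a Brownian motion under $\QQ$ as well. So $\QQ(D_t)\to1$ uniformly in $u$. The bound on Gaussian densities gives
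\[
\PP\big(D_t\cap\{\|x_t\|\le e^{\e t}\}\big)\le e^{-(\Sigma-(N+1)\e)t}.
\]
On the other hand, $\log\rho_t=\int_0^th\,dB+\frac12\int_0^th^2ds$. By Chebyshev's inequality, this exceeds $(\pi^2/8+\e)t$ with $\QQ$-probability $O(1/t)$, uniformly in $u$. It remains to choose $\e$ with $(N+2)\e<\Sigma-\pi^2/8$. \qed

\section{An example}\label{sec:ex}
\begin{exm}
Take the noise levels of \cite[Section 6]{CQY25}, with a spatially constant multiplier:
\[
dx_t=(\Delta x_t+\kappa x_t+u_t)\,dt+0.05\,dW_t+0.03\,(x_t+1)\,dB_t .
\]
On an interval with left endpoint $0$, the weight $\phi(\xi)=\xi$ satisfies (H2). Here $c_\ga\approx0.063$ and $\pi^2/18\approx0.548$.

On $\Lambda=(0,10)$, Corollary \ref{cor} gives $V(T)\asymp T$ for $0.1\le\kappa\le0.58$, and $V(T)\asymp T^2$ for all $\kappa\ge0.72$. With independent noises, Proposition \ref{prop} gives exponential growth for all $\kappa\ge1$.

On $\Lambda=(0,100)$ with $\kappa=0.4$, there are twenty unstable modes. Their Lyapunov exponents sum to more than four times $\pi^2/8$. With independent noises, the state diverges in probability under every control. With correlated noise, one sensor suffices to keep both state and control bounded in mean square.
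\end{exm}

\section{Concluding remarks}
In the model \eqref{sys}, the observation noise gives the sensor a second route into the state, one that bypasses the controller. The capacity of the sensor then no longer limits the sum of the unstable exponents. The remaining limit is the rate $\pi^2/9$ at which an escape can be detected.

The controls use short pulses of large amplitude, and our constants deteriorate as $\ga\to0$. The results concern the order in $T$ and do not cover bounded control sets. Three cases remain untreated: the window between \eqref{suff} and \eqref{nec}, several sensors, and the space-dependent multipliers used in \cite{CQY25}. In the last case the noise does not commute with the Laplacian, so Lemma \ref{lem:reset} would need a new proof.

\begin{thebibliography}{99}
\bibitem{ACW83} L. Arnold, H. Crauel, and V. Wihstutz, \emph{Stabilization of linear systems by noise}, SIAM J. Control Optim., 21 (1983), pp. 451--461.
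\bibitem{Ben92} A. Bensoussan, \emph{Stochastic Control of Partially Observable Systems}, Cambridge University Press, 1992.
\bibitem{Ber64} E. R. Berlekamp, \emph{Block Coding with Noiseless Feedback}, Ph.D. thesis, MIT, 1964.
\bibitem{BL00} R. W. Brockett and D. Liberzon, \emph{Quantized feedback stabilization of linear systems}, IEEE Trans. Automat. Control, 45 (2000), pp. 1279--1289.
\bibitem{CQY25} Y. Cao, H. Qian, and G. Yin, \emph{Optimal control of stochastic partial differential equations with partial observations: Stochastic maximum principles and numerical approximation}, arXiv:2504.14431, 2025.
\bibitem{DZ14} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed., Cambridge University Press, 2014.
\bibitem{DPRZ19} J. Ding, Y. Peres, G. Ranade, and A. Zhai, \emph{When multiplicative noise stymies control}, arXiv:1612.03239.
\bibitem{FP82} W. H. Fleming and E. Pardoux, \emph{Optimal control for partially observed diffusions}, SIAM J. Control Optim., 20 (1982), pp. 261--285.
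\bibitem{KPRS18} V. Kostina, Y. Peres, G. Ranade, and M. Sellke, \emph{Exact minimum number of bits to stabilize a linear system}, arXiv:1807.07686.
\bibitem{Kre96} G. Kreisselmeier, \emph{Stabilization of linear systems in the presence of output measurement saturation}, Systems Control Lett., 29 (1996), pp. 27--30.
\bibitem{Li26} M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, W. Yuan, and S. Jin, \emph{How much sensing information is needed to control an unstable linear system?}, arXiv:2606.31396, 2026.
\bibitem{MS07} A. S. Matveev and A. V. Savkin, \emph{An analogue of Shannon information theory for detection and stabilization via noisy discrete communication channels}, SIAM J. Control Optim., 46 (2007), pp. 1323--1367.
\bibitem{NE04} G. N. Nair and R. J. Evans, \emph{Stabilizability of stochastic linear systems with finite feedback data rates}, SIAM J. Control Optim., 43 (2004), pp. 413--436.
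\bibitem{Pit75} J. W. Pitman, \emph{One-dimensional Brownian motion and the three-dimensional Bessel process}, Adv. Appl. Probab., 7 (1975), pp. 511--526.
\bibitem{QYCZ26} H. Qian, G. Yin, Y. Cao, and G. Zhang, \emph{Maximum principles for partially observed controls of forward SPDEs and backward SDEs with jumps}, arXiv:2603.01188, 2026.
\bibitem{RS17} G. Ranade and A. Sahai, \emph{Control capacity}, arXiv:1701.04187.
\bibitem{SM06} A. Sahai and S. Mitter, \emph{The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems}, IEEE Trans. Inform. Theory, 52 (2006), pp. 3369--3395.
\bibitem{Tan98} S. Tang, \emph{The maximum principle for partially observed optimal control of stochastic differential equations}, SIAM J. Control Optim., 36 (1998), pp. 1596--1617.
\bibitem{TM04} S. Tatikonda and S. Mitter, \emph{Control over noisy channels}, IEEE Trans. Automat. Control, 49 (2004), pp. 1196--1201.
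\bibitem{Utk92} V. I. Utkin, \emph{Sliding Modes in Control and Optimization}, Springer, 1992.
\bibitem{WY26} Z. Wu and Z. Yang, \emph{A general maximum principle for partially observed stochastic evolution control systems}, ESAIM Control Optim. Calc. Var., 32 (2026), article 15.
\end{thebibliography}
\end{document}
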